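# Latent heterogeneity in frontier models with a discrete input: limits of identification and optimal rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional frontiers compare a firm with peers that face the same conditions. Simar, Vanhems and Van Keilegom showed that one of these conditions may be latent, provided it is the conditional rank of a continuous input given an instrument. Their frontier estimator then behaves as if it were observed. We study how far these results extend to a discrete or rounded input, such as the number of teachers in their own application.

We consider a non-extreme value of the input, one continuous excluded instrument that shifts its thresholds monotonically, and a density restricted only by two-sided bounds. No order-$m$ frontier is then identified. The full frontier is identified where it lies above an explicit max–min level, and is not identified where it lies below.

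Take a $\beta$-smooth frontier with a sharp boundary and $r$ inputs and observed factors. Under regularity and margin conditions, the minimax rate is $n^{-\beta/(2\beta+r)}$ at points on the upper envelope of the data. It is $n^{-\beta/(3\beta+r)}$ at identified points inside the data cloud. An oracle attains $n^{-\beta/(\beta+r)}$, so no estimator has the oracle rate uniformly. For Lipschitz frontiers and a small rounding step $\Delta\ge n^{-1/(r+2)}$, the minimax rate under similar conditions is $\min\{\Delta,n^{-1/(r+3)}\}$.

**Key Words:** Unobserved Heterogeneity, Discrete Inputs, Conditional Frontiers, Identification, Minimax Lower Bounds.

**JEL Classification:** Primary C14; secondary C13; C26.

## 1 Introduction

Efficiency analysis measures the gap between the output of a firm and the largest output attainable from its inputs. When this maximum varies with the environment, the appropriate benchmark is the conditional frontier of Cazals et al. (2002) and Daraio and Simar (2005).

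Simar, Vanhems and Van Keilegom (2013, 2016), hereafter SVV, allow one environmental factor $V$ to be unobserved. They link it to an input by $X^1=\psi(W,V)$, where $W$ is an instrument and $\psi$ is strictly increasing in $V$. The factor is then the conditional rank of $X^1$, and can be estimated for each firm. Both the full and the order-$m$ frontiers are identified, and the conditional FDH estimator has the limit law that it would have if $V$ were known.

Strict monotonicity requires a continuous input. Yet the linked input is the number of teachers in the schools application of SVV, and years of education in one of their motivating examples. Such an input only places $V$ in an interval, and the interval does not shrink as the sample grows.

We determine what can still be learned with a single continuous instrument that shifts these intervals monotonically. Order-$m$ frontiers cease to be identified. The full frontier remains identified above a critical level, even at points inside the cloud of observations, which envelopment cannot reach. If only bounds on the density are imposed, identification fails below this level. For smooth frontiers we then prove lower bounds valid for all estimators, and match them without logarithmic factors. For Lipschitz frontiers with a sharp boundary we also find how the optimal rate depends on the rounding step.

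Section 2 presents the model and the identification result. Section 3 gives the rates, Section 4 works out two examples, and Section 5 concludes. The estimators are constructed in Appendix A. The regularity conditions and the proofs are in Appendix B.

## 2 The Model

### 2.1 A discrete input

We observe $n$ independent copies of $(W,X,Z,Y)$, with inputs $X=(X^1,X^{(-1)})\in\mathbb R_+^p$, environmental factors $Z\in\mathbb R^d$ and output $Y\ge0$. Put $r=p+d$ and $S=(X^{(-1)},Z)$, and assume $S\in[0,1]^{r-1}$. If $r=1$, then $S$ is absent.

Let $X^1=\psi(W,V)$, where $V$ is uniform on $[0,1]$ and $\psi$ is nondecreasing in $V$ with discrete values. The instrument has a positive density on $[0,1]$. Fix a value $k$ of the input, so that

$$X^1=k\iff a(W)<V\le b(W).\tag{2.1}$$

The thresholds $a(w)=P(X^1<k\mid W=w)$ and $b(w)=P(X^1\le k\mid W=w)$ are unknown but identified. We assume that they are continuously differentiable, with $0<a<b<1$ and $a',b'>0$. We call $[a(w),b(w)]$ a *window*.

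Let $Y=Y_k$ when $X^1=k$, and similarly for the other values of the input. We assume that $W$ is independent of $V$, $S$ and these potential outputs jointly. This exclusion restriction is stronger than the independence of $W$ and $V$ required by SVV.

Write $u=(v,s)$. The density $f$ of $(V,S,Y_k)$ satisfies

$$c_f\,(\phi(u)-y)_+^{\gamma-1}\le f(u,y)\le C_f\,(\phi(u)-y)_+^{\gamma-1},\qquad u\in[0,1]^r,\ y\ge0,\tag{2.2}$$

for some positive constants $c_f,C_f$ and a continuous positive function $\phi$. Here $\gamma\ge1$ and $x_+^0=\mathbb 1(x>0)$. The case $\gamma=1$ is the sharp boundary of SVV.

Our target is $\phi(u_0)$ at a point $u_0=(v_0,s_0)\in(0,1)^r$. Under free disposability, $\phi$ is the conditional frontier of SVV at $x^1=k$, and $\phi(u_0)/y$ is their efficiency score. We do not use monotonicity in the inputs as an identifying restriction.

The data carry information on the law of $Y_k$ given $(V,S)$ only through the subdensity of $(S,Y)$ on $\{X^1=k\}$ given $W=w$:

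$$g(s,y\mid w)=\int_{a(w)}^{b(w)}f(v,s,y)\,dv.\tag{2.3}$$

### 2.2 Identification

The windows cover $I=[a(0),b(1)]$. The map $T=b\circ a^{-1}$ sends the left end of a window to its right end. For $v\in I$, let $J(v)$ be the set of integers $j$, including $0$, for which $T^jv$ is defined. We call the finite set $\{T^jv:j\in J(v)\}$ the *chain* of $v$.

A point is *regular* if its chain contains none of $a(0),a(1),b(0),b(1)$. All but finitely many points of $I$ are regular, and $J$ is constant near each regular point. Define the *critical level*

$$y^*(s)=\sup_{v\text{ regular}}\ \min_{j\in J(v)}\phi(T^jv,s).\tag{2.4}$$

Recall that the order-$m$ frontier is $\int_0^\infty[1-F(y\mid X\le x,V=v,Z=z)^m]\,dy$.

**Theorem 2.1.** *Consider the model of Section 2.1, and let $v_0$ be regular.*

*(i) The functions $y^*$ and $\max(\phi,y^*)$ are identified for $v\in I$. In particular, $\phi(u_0)$ is identified if $\phi(u_0)>y^*(s_0)$.*

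*(ii) If $\phi(u_0)<t<y^*(s_0)$, there is an observationally equivalent model whose frontier equals $t$ at $u_0$. This frontier is Lipschitz if $\phi$ is.*

*(iii) The order-$m$ frontier at $(k,u_0)$ is not identified for any finite $m$.*

**Remark 2.1.** Suppose that $f$ is continuous on its support, as SVV assume. The alternative in (iii) shares this property, and so does the alternative in (ii) when $\gamma>1$. When $\gamma=1$, imposing continuity restores identification of $\phi(u_0)$ whenever $\phi(\cdot,s_0)$ is not constant on the chain of $v_0$. However, the alternative in (ii) is then a limit in total variation of models with the same frontier, densities continuous on their support, and common bounds in (2.2). Continuity alone therefore gives no uniformly consistent estimator below the critical level.

### 2.3 Exposed and hidden points

At most two windows have $v$ as an endpoint. For $j\in\{-1,1\}\cap J(v)$, put

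$$M_j(v,s)=\max\{\phi(t,s):t\text{ between }v\text{ and }T^jv\}.$$

This is the upper endpoint of the observed output in that window.

We call $u_0$ *exposed* if, for one such $j$, we have $M_j=\phi$ near $u_0$. The frontier is then an upper envelope of the data. We call $u_0$ *hidden* if $M_j(u_0)>\phi(u_0)$ for every such $j$. The frontier is then covered by firms with more favorable values of $V$.

With a discrete input, the generated covariate $\widehat F_{X^1|W}(k\mid W_i)$ of SVV estimates $b(W_i)$. Enveloping the firms with $X^1=k$ given this covariate therefore targets $M_{-1}$, which exceeds $\phi$ at hidden points.

### 2.4 Related literature

The control variable of SVV is that of Imbens and Newey (2009). Estimation with generated covariates is studied by Mammen et al. (2012). That theory needs a consistent estimate of each $V_i$, which is unavailable here.

For discrete endogenous variables, Chesher (2005) and Han and Kaido (2026) obtain bounds on structural parameters. Differentiating (2.3) is the local instrumental variable method of Heckman and Vytlacil (2005). At the smallest and the largest value of the input only one threshold moves, and this method identifies $f$ on its range. For intermediate values, Heckman et al. (2006) and Lee and Salanié (2018) use instruments that move the thresholds separately. Theorem 2.1 describes what one instrument reveals about the support. Ben-Moshe and Genesove (2026) identify a frontier without instruments, but theirs is the supremum over all latent types.

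Rates for directly observed boundaries of the form (2.2) go back to Härdle et al. (1995). Equation (2.3) is a form of boxcar blurring. Its blindness to periodic functions is classical (see Johnstone and Raimondo, 2004), as is inversion by telescoping sums (Groeneboom and Jongbloed, 2003). Goldenshluger, Tsybakov and Zeevi (2006) and Goldenshluger and Zeevi (2006) locate jumps and convex boundaries by probing, under a known convolution and Gaussian noise. We borrow both telescoping and probing. In our problem the windows are estimated and have a limited range, and the noise level depends on the support itself.

## 3 Asymptotic Properties

Conditions (A1)–(A4) of Appendix B involve a constant $L$. They require a frontier of Hölder smoothness $\beta\ge1$, bounds on the densities, and a point $v_0$ that is regular by a margin. They also require thresholds of smoothness $\sigma$, where $\sigma\ge\max(2,\gamma-1)$ and $\sigma>\beta/r$. Two derivatives, as in SVV, suffice when $\beta<2r$ and $\gamma\le3$.

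Among these models, $\mathcal P_L^{\rm id}$ is the class where $\phi(u_0)\ge y^*(s_0)+1/L$. The class $\mathcal P_L^{\rm ex}$ consists of those where, for one $j\in\{-1,1\}\cap J(v_0)$, we have $M_j=\phi$ within distance $1/L$ of $u_0$. Put

$$\varrho_n(\kappa)=n^{-\beta/(\kappa\beta+r)}.$$

**Theorem 3.1.** *Assume (A1)–(A4). In each of the following cases there is an estimator with $\widehat\phi-\phi(u_0)=O_P(\varrho_n(\kappa))$, uniformly over the class:*

*(i) $\kappa=\gamma$, if $V$ is observed;*

*(ii) $\kappa=\gamma+1$, over $\mathcal P_L^{\rm ex}$;*

*(iii) $\kappa=2\gamma+1$, over $\mathcal P_L^{\rm id}$.*

Part (i) is the classical rate, included for comparison. We next show that the other two cannot be improved, even locally and with known thresholds.

**Theorem 3.2.** *Let $P$ be a model whose frontier is continuously differentiable near $u_0$, with $\partial_v\phi(u_0)\ne0$. Suppose that either*

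*(a) $P\in\mathcal P_{L/2}^{\rm ex}$ and $\kappa=\gamma+1$, or*

*(b) $P\in\mathcal P_{L/2}^{\rm id}$, $u_0$ is hidden and $\kappa=2\gamma+1$.*

*Then there are $c>0$ and models $P_n$, in $\mathcal P_L^{\rm ex}$ or $\mathcal P_L^{\rm id}$ respectively, such that for large $n$ every estimator satisfies*

$$\max_{Q\in\{P,P_n\}}Q\big(|\widehat\phi-\phi_Q(u_0)|\ge c\varrho_n(\kappa)\big)\ge\tfrac14 .$$

*The models $P_n$ have the same thresholds and the same law of $(W,V,S)$ as $P$.*

Not observing $V$ thus costs a power of $n$ in both cases.

Now take $\beta=\gamma=1$. Balancing the rate $(nh_vh_z^d)^{-1/(p+1)}$ of SVV against a bias of the order of the bandwidths gives $n^{-1/(r+2)}$ for a continuous input. A discrete input retains this rate at exposed points, while hidden points have the rate $n^{-1/(r+3)}$.

Our last result shows how much rounding causes this loss. Condition (C) of Appendix B requires windows of length of order $\Delta$ and thresholds of smoothness three. It also requires that $\phi(\cdot,s_0)$ fall $1/L$ below $\phi(u_0)$ somewhere well inside $I$, which ensures identification for small $\Delta$.

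**Theorem 3.3.** *Let $\beta=\gamma=1$ and let $L$ be large enough, depending on $u_0$. There are $\Delta_0,c>0$ with the following property. Let $n^{-1/(r+2)}\le\Delta=\Delta_n\le\Delta_0$, and put*

$$\varrho_n=\min\{\Delta_n,\ n^{-1/(r+3)}\}.$$

*Over the models satisfying (A1), (A3) and (C), some estimator has error $O_P(\varrho_n)$ uniformly. For large $n$, every estimator has error at least $c\varrho_n$ with probability at least $1/4$ under one of these models.*

In the worst case, the rate for a continuous input is thus lost as soon as $\Delta\gg n^{-1/(r+2)}$. Once $\Delta$ reaches $n^{-1/(r+3)}$, coarser rounding no longer changes the rate.

**Remark 3.1.** Our classes place no smoothness bound on $f$. For $\beta=\gamma=1$ and large $L$, the lower bound $n^{-1/(r+3)}$ over $\mathcal P_L^{\rm id}$ persists for densities that are uniformly Lipschitz on their supports.

## 4 Illustrative Examples

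Let $r=1$, and let $Y_k$ given $V$ be uniform on $[0,\phi(V)]$, where $\phi(v)=\exp\{-4(v-1/2)^2\}$. This is the inverted U-shaped effect in the second simulated example of SVV.

First take $a(w)=0.05+0.6w$ and $b=a+0.3$. The regular chains are $\{v,v+0.3,v+0.6\}$ with $0.05<v<0.35$. The minimum over a chain is largest at $v=0.2$, so $y^*=\phi(0.2)$. For $\beta=1$ our theorems give Table 1. The oracle attains $n^{-1/2}$ in every row.

| Values of $v_0$ | Status | Optimal rate |
|---|---|---|
| $(0.35,0.5)\cup(0.5,0.65)$ | exposed | $n^{-1/3}$ |
| $(0.2,0.35)\cup(0.65,0.8)$ | hidden and identified | $n^{-1/4}$ |
| $(0.05,0.2)\cup(0.8,0.95)$ | not identified | none |

Table 1: *Three regimes along one frontier.*

Next take $a(w)=0.1+0.4w$ and $b=a+0.4$. Every window contains the peak $v=1/2$, so the upper endpoint of the observed output is $1$ for every $w$. Envelopment sees no effect of the latent factor. Nevertheless $y^*=\phi(0.3)$, and the inverted U is identified on all of $(0.3,0.7)$.

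## 5 Conclusions

We studied the latent frontier model at a non-extreme value of a discrete input, with one continuous instrument. Order-$m$ frontiers are lost, while the full frontier survives above the level (2.4). Its optimal rate depends on whether the point is exposed or hidden, and is slower than the oracle rate in both cases.

Our estimators use the constants of the class, and serve to establish the rates. Adaptive procedures, limit distributions and optimal rates under general smoothness bounds on $f$ remain open. We have also left aside the borderline case $\phi(u_0)=y^*(s_0)$.

## Appendix A: Construction of the Estimators

Fix smooth functions $\omega:\mathbb R^r\to[0,1]$ and $\rho:\mathbb R\to[0,1]$, supported in $[-1,1]^r$ and $[-1,1]$. We require $\omega(0)=1$ and $\rho=1$ on $[-1/2,1/2]$. Polynomials in $u$ have degree less than $\beta$.

**Thresholds.** Split $[0,1]$ into equal intervals of length about $t_n=(\log n/n)^{1/(2\sigma+1)}$. On each, use the first half of the sample to regress $\mathbb 1(X^1<k)$ and $\mathbb 1(X^1\le k)$ on polynomials in $W$ of degree less than $\sigma$. Let $(\widehat a,\widehat b)$ be a pair obeying the bounds in (A2) that is nearest to these fits in supremum norm.

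Put $\widehat T=\widehat b\circ\widehat a^{-1}$ and $\widehat w_i(v)=\widehat a^{-1}(\widehat T^iv)$. Let $\widehat J$ be the index set of the estimated chain of $v_0$.

**Window averages.** Split $[0,1]$ into $\lceil n^{3/4}\rceil$ equal bins. Let $\mathcal B_i(v)$ index the observations in the second half whose instrument lies in the same bin as $\widehat w_i(v)$. For a function $\chi$, put

$$\widehat G_i(\chi)=\int\frac1{|\mathcal B_i(v)|}\sum_{l\in\mathcal B_i(v)}\mathbb 1(X_l^1=k)\,\chi(v,S_l,Y_l)\,dv .$$

Undefined quantities are set to zero.

**Tests.** Let $B_h=u_0+[-h,h]^r$ and $\epsilon=Kh^\beta$. The constant $K$ is chosen so that, under (A3), the Taylor polynomial $R_*$ of $\phi$ at $u_0$ satisfies $|\phi-R_*|\le\epsilon/2$ on $B_h$.

Divide $B_h$ into $N^r$ equal cubes. For a cube $Q$ and a polynomial $R$, let $\omega_Q$ be $\omega$ rescaled to $Q$, and put

$$\Lambda(u,y)=\omega_Q(u)\,\rho\big(2(y-R(u))/\epsilon-1\big).$$

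This function is supported in the layer $u\in Q$, $R(u)\le y\le R(u)+\epsilon$. Define

$$\widehat D_j=\sum_{i=0}^{j-1}\widehat G_i(\partial_v\Lambda)\quad(j\ge0),\qquad \widehat D_j=-\sum_{i=j}^{-1}\widehat G_i(\partial_v\Lambda)\quad(j<0).$$

In the three cases of Theorem 3.1, we say that $R$ *passes* if, for every cube $Q$:

(i) some observation has $X_l^1=k$ and $\Lambda(V_l,S_l,Y_l)>0$;

(ii) $\widehat G_i(\Lambda)>0$ for each $i\in\{-1,0\}$ with $i,i+1\in\widehat J$;

(iii) $\max_{j\in\widehat J}\widehat D_j\ge(2L)^{-1}\epsilon^{\gamma-1}\int\Lambda$.

**Search.** Let $h_0$ be a small constant. Put $h_i=2^{-i}h_0$, $\epsilon_i=Kh_i^\beta$ and $\bar h=n^{-1/(\kappa\beta+r)}$. Write $\|\cdot\|_{(i)}$ for the supremum norm on $B_{h_i}$.

Let $\mathcal N_i$ be the lattice of polynomials whose coefficients in $(u-u_0)/h_i$ are multiples of $c\epsilon_i$. The constant $c$ is small enough that every polynomial is within $\epsilon_i/2$ of the lattice.

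Start from $\widehat R_{-1}=0$. At step $i\ge0$, the candidates are the $R\in\mathcal N_i$ with $\|R-\widehat R_{i-1}\|_{(i)}\le A\epsilon_i$. Among those that pass at scale $h_i$, let $\widehat R_i$ have the largest integral over $B_{h_i}$. If none passes, keep $\widehat R_{i-1}$. The estimator is $\widehat R_i(u_0)$ at the last step with $h_i\ge\bar h$. The constants $N$ and $A$ are chosen in Lemma B.2.

## Appendix B: Proofs

### Assumptions

The Hölder norm $\|\cdot\|_\beta$ is the maximum of the supremum norms of the derivatives of order less than $\beta$ and the Hölder seminorms, of exponent $\beta+1-\lceil\beta\rceil$, of the highest of them.

(A1) The density of $W$ lies between $1/L$ and $L$.

(A2) $\|a\|_\sigma,\|b\|_\sigma\le L$ and $a',b',b-a\ge1/L$, where $\sigma\ge\max(2,\gamma-1)$ and $\sigma>\beta/r$.

(A3) $\phi\ge1/L$ and $\|\phi\|_\beta\le L$, and (2.2) holds with $c_f=1/L$ and $C_f=L$.

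(A4) $v_0\in I$, and its chain is at distance at least $1/L$ from $\{a(0),a(1),b(0),b(1)\}$.

(C) $b=a+\Delta\ell$, where $\|a\|_3,\|\ell\|_3\le L$ and $a',\ell\ge1/L$. The interval $[a(0)+1/L,\,a(1)-1/L]$ contains $v_0$ and a point $v_1$ with $\phi(v_1,s_0)\le\phi(u_0)-1/L$.

Below, $c$ and $C$ are positive constants that do not depend on $n$, $h$ or $\Delta$. We denote by $\xi$ a smooth probability density with compact support in $(0,\min\phi/2)$.

### Identification

**Proof of Theorem 2.1.** Every chain meets every half-open window $[a(w),b(w))$ exactly once. Indeed, its first element is less than $b(0)$ and its last exceeds $a(1)$. Let $v$ be its smallest element with $v\ge a(w)$. Either $v$ is the first element or $T^{-1}v<a(w)$, so $v<b(w)$. The next element, if there is one, is at least $b(w)$.

(i) For regular $v$ and $j\in J(v)$, put

$$H_j(u,y)=\int_v^{T^jv}f(t,s,y)\,dt,\qquad D_j(u,y)=f(u,y)-(T^j)'(v)f(T^jv,s,y).$$

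With $w_i(v)=a^{-1}(T^iv)$, equation (2.3) gives

$$H_j=\sum_{i=0}^{j-1}g(s,y\mid w_i(v))\quad(j\ge0),\qquad H_j=-\sum_{i=j}^{-1}g(s,y\mid w_i(v))\quad(j<0).\tag{B.1}$$

Hence $D_j=-\partial_vH_j$ is identified almost everywhere. So is

$$\max_{j\in J(v)}D_j=f-\mu,\qquad\text{where }\ \mu(u,y)=\min_{j\in J(v)}(T^j)'(v)f(T^jv,s,y).$$

Subtracting its integral over the first window from $g(s,y\mid0)$ identifies $\int_{a(0)}^{b(0)}\mu\,dv$.

By (2.2), $\mu(u,y)>0$ exactly when $y<\min_j\phi(T^jv,s)$. This minimum is continuous at regular points, and every regular chain meets $(a(0),b(0))$. The integral is therefore positive exactly when $y<y^*(s)$, which identifies $y^*$ almost everywhere.

For $y>y^*(s)$ we have $\mu=0$, so $f$ itself is identified there. This identifies $\max(\phi,y^*)$ almost everywhere. Both functions are continuous, which proves (i).

(ii) For a function $\chi(v,s,y)$, define

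$$\mathcal E\chi(v,s,y)=\sum_{j\in J(v)}(T^j)'(v)\,\chi(T^jv,s,y)$$

at regular $v$, and put $\mathcal E\chi=0$ elsewhere. Since each chain meets each window once, a change of variables gives

$$\int_{a(w)}^{b(w)}\mathcal E\chi\,dv=\int_I\chi\,dv\qquad\text{for every }w.$$

Thus, if $\int_I\chi\,dv=0$ and $\int\chi\,dy=0$, adding $\theta\mathcal E\chi$ to $f$ changes neither $g$ nor the law of $(V,S)$. We keep the laws of the other potential outputs given $(V,S)$. The law of the data is then unchanged.

Since $t<y^*(s_0)$, there is a compact interval of regular points on whose chains $\phi$ exceeds $t$ by a fixed amount, for all $s$ near $s_0$. Let $\nu$ be a continuous probability density supported in this interval. Let $\zeta$ be Lipschitz, with $0\le\zeta\le t=\zeta(u_0)$, and supported in a sufficiently small neighborhood of $u_0$. For $y\ge0$, put

$$\chi_0=(\zeta(u)-y)_+^{\gamma-1},\qquad \chi_1=\chi_0-\nu(v)\int\chi_0\,dv,\qquad \chi=\chi_1-\xi(y)\int\chi_1\,dy .$$

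Both integrals of $\chi$ vanish. The function $\mathcal E(\chi-\chi_0)$ is bounded, and is supported where $f$ is bounded away from zero. For small $\theta>0$, the density $\widetilde f=f+\theta\mathcal E\chi$ therefore satisfies (2.2), with new constants and with frontier

$$\widetilde\phi(v,s)=\max\Big\{\phi(v,s),\ \max_{j\in J(v)}\zeta(T^jv,s)\Big\}$$

for $v\in I$. The inner maximum vanishes outside a compact set of regular points. Hence $\widetilde\phi$ is continuous, and Lipschitz if $\phi$ is. Finally, $\widetilde\phi(u_0)=t$.

(iii) Take $\chi=(\nu_0-\nu_1)(v)\,\xi'(y)$, where $\nu_0$ and $\nu_1$ are continuous probability densities with compact supports consisting of regular points. Let $\nu_0(v_0)>0$, and let $\nu_1$ vanish near the chain of $v_0$.

For small $\theta>0$, the density $f+\theta\mathcal E\chi$ gives an observationally equivalent model. For $x^1=k$ and all $u$ near $u_0$, it adds a positive multiple of $\xi(y)$ to $F(y\mid X\le x,V=v,Z=z)$. This strictly lowers every order-$m$ frontier there. □

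**Proof of Remark 2.1.** The perturbation in (iii) is continuous, and so is that in (ii) if $\gamma>1$.

Let $\gamma=1$ and impose continuity. The only possible downward jump of $D_j(u,\cdot)$ on $(0,\infty)$ is at $\phi(u)$. It is present whenever $\phi(T^jv,s)\ne\phi(u)$. This identifies $\phi$ almost everywhere near $u_0$, and hence at $u_0$.

For the last claim, approximate $\widetilde f$ in $L^1$ by functions $f_l$ that are continuous on its support and have the same bounds. Multiply $f_l$ by $\int f\,dy/\int f_l\,dy$ to restore the law of $(V,S)$. These factors are continuous, are bounded above and away from zero, and tend to $1$ in $L^1$. □

### Upper bounds

The threshold estimators have the usual uniform rate $\delta_n=t_n^\sigma$ (Stone, 1982). We recall the argument, since it is used again below. By (A1), with probability tending to one, the normalized Gram matrices of all the local regressions are uniformly well conditioned. Each rescaled coefficient is then a sum of $O(nt_n)$ responses with weights $O(1/(nt_n))$. The bias is $O(t_n^\sigma)$. Bernstein's inequality and a union bound make the stochastic error $O(\sqrt{\log n/(nt_n)})=O(\delta_n)$. Projection at most doubles the error.

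Take $h_0$ small enough that $B_{h_0}\subset(0,1)^r$ and that the chains of all $v$ with $|v-v_0|\le h_0$ satisfy (A4) with margin $1/(2L)$. Chains have at most $L+1$ elements and the maps involved are bi-Lipschitz. Induction along the chain thus gives, for these $v$ and large $n$,

$$\widehat J=J(v)=J(v_0),\qquad |\widehat w_i(v)-w_i(v)|\le C\delta_n,\qquad \widehat w_i'(v)\ge c.\tag{B.2}$$

With probability tending to one, each bin also contains at least $cn^{1/4}$ observations of the second half. These statements are uniform over the class. In cases (ii) and (iii) we work on these events, conditionally on the first half and on all the $W_l$.

**Lemma B.1.** *Let $\chi$ be bounded and vanish for $|v-v_0|>h_0$. Then*

$$E\,\widehat G_i(\chi)=\int\chi\,\bar g_i,\qquad \operatorname{Var}\widehat G_i(\chi)\le\frac Cn\int\chi^2\,\bar g_i,$$

*where $\bar g_i(v,s,y)$ is an average of $g(s,y\mid w)$ over points $w$ within $n^{-3/4}$ of $\widehat w_i(v)$.*

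**Proof.** Let $\bar g_i$ be the average of $g(s,y\mid W_l)$ over $l\in\mathcal B_i(v)$. The formula for the mean is immediate.

Consider a bin with $n_B$ observations, and let $E_B$ be the set of $v$ that $\widehat w_i$ maps into it. By the Cauchy–Schwarz inequality in $v$, these observations contribute at most

$$\frac{|E_B|}{n_B}\int_{E_B}\iint\chi^2\,\bar g_i\,ds\,dy\,dv$$

to the variance. Now use $|E_B|\le Cn^{-3/4}$ and $n_B\ge cn^{1/4}$, and sum over the bins. □

**Lemma B.2.** *Let $N$ and $A$ be sufficiently large constants. Suppose that $\|\widehat R_{-1}-R_*\|_{(0)}\le(A-4)\epsilon_0$ with probability tending to one. Suppose also that the following hold for $\bar h\le h\le h_0$ and every polynomial with $|R-R_*|\le2A\epsilon$ on $B_h$.*

*(T1) If $R\ge\phi+\epsilon$ on some cube, then $R$ passes with probability at most $C/(n\epsilon^\kappa h^r)$.*

*(T2) If $\phi-4\epsilon\le R\le\phi-2\epsilon$ on $B_h$, then $R$ fails with probability at most $C/(n\epsilon^\kappa h^r)$.*

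*Then the search has error $O_P(\bar h^\beta)$.*

**Proof.** Call step $i$ good if neither error occurs for any $R\in\mathcal N_i$ with $\|R-R_*\|_{(i)}\le2A\epsilon_i$. This is a deterministic set of bounded size. Steps $0,\dots,i$ are therefore all good, except with probability at most $C(\bar h/h_i)^{\kappa\beta+r}$.

Suppose that step $i$ is good and that $\|\widehat R_{i-1}-R_*\|_{(i)}\le(A-4)\epsilon_i$. A lattice polynomial within $\epsilon_i/2$ of $R_*-3\epsilon_i$ is a candidate, and it passes. Thus $U=\widehat R_i-R_*$ has mean at least $-4\epsilon_i$ on $B_{h_i}$. Since $\widehat R_i$ passes, $U$ also takes a value at most $2\epsilon_i$ in every cube.

By equivalence of norms on polynomials, there is $C_0=C_0(\beta,r)$ such that $\|U\|_{(i)}\le C_0\operatorname{mean}|U|$ and $U$ oscillates by at most $C_0\|U\|_{(i)}/N$ on each cube. Using $|U|=2U_+-U$, we get

$$\|U\|_{(i)}\le 8C_0\epsilon_i+2C_0^2\|U\|_{(i)}/N .$$

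For $N\ge4C_0^2$, this gives $\|U\|_{(i)}\le16C_0\epsilon_i$. The induction continues if $A\ge4+2^{\beta+4}C_0$.

Whatever happens after step $i$, the estimate moves by at most $A\sum_{l>i}\epsilon_l\le A\epsilon_i$. Hence the final error exceeds $C\epsilon_i$ with probability at most $C(\bar h/h_i)^{\kappa\beta+r}+o(1)$. □

**Proof of Theorem 3.1.** The smallness required of $h_0$ does not depend on $A$. The starting condition of Lemma B.2 therefore holds for large $A$, and it remains to check (T1) and (T2).

The polynomials concerned have bounded gradients on $B_h$, and $\epsilon\le Ch$. Hence

$$\int\Lambda\asymp\epsilon h^r,\qquad \int|\partial_v\Lambda|\le Ch^r,\qquad \int(\partial_v\Lambda)^2\le C\epsilon^{-1}h^r.\tag{B.3}$$

On the support of $\Lambda$ we have $y\ge\phi(u)+\epsilon$ for the cube in (T1). In (T2) we have $0\le\phi(u)-4\epsilon\le y\le\phi(u)-\epsilon$.

(i) In (T1) the layer contains no observation. In (T2), use $P(X^1=k\mid V=v)\ge c$, which follows from (A1), (A2) and (A4). Each observation meets the requirement for a given cube with probability at least $c\epsilon^\gamma h^r$. The failure probability is thus at most $C\exp(-cn\epsilon^\gamma h^r)$.

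(ii) We have $\delta_n=o(\bar h^\beta)$, because $\gamma+1+r/\beta>2+1/\sigma$. By (B.2), the windows entering $\bar g_i$ have endpoints within $C\delta_n=o(\epsilon)$ of $T^iv$ and $T^{i+1}v$.

In (T1), take the side on which $u_0$ is exposed. On these windows the frontier is at most $\phi(u)+o(\epsilon)$. Hence $\bar g_i=0$ on the support of $\Lambda$, and $\widehat G_i(\Lambda)=0$ almost surely.

In (T2), each window on either side contains an interval of length $c\epsilon$ near $v$ on which $\phi(\cdot,s)\ge y+\epsilon/2$. Thus $\bar g_i\ge c\epsilon^\gamma$ on the support of $\Lambda$, and $E\,\widehat G_i(\Lambda)\ge c\epsilon^{\gamma+1}h^r$. Since $\Lambda^2\le\Lambda$, Lemma B.1 and Chebyshev's inequality give

$$P\big(\widehat G_i(\Lambda)=0\big)\le \frac{C}{n\epsilon^{\gamma+1}h^r}.$$

(iii) We have $\delta_n=o(\bar h^{\beta\gamma})$, because $\sigma+\sigma r/\beta>\gamma$. The function $g$ is uniformly Lipschitz in $w$. Lemma B.1, equations (B.1)–(B.3) and integration by parts give

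$$E\widehat D_j=\int\Lambda D_j+o(\epsilon^\gamma h^r),\qquad \operatorname{Var}\widehat D_j\le \frac{Ch^r}{n\epsilon}.\tag{B.4}$$

In (T1), $f=0$ on the support of $\Lambda$, so $\int\Lambda D_j\le0$ for every $j$.

In (T2), the definition of $y^*$ provides a $j$ with

$$\phi(T^jv_0,s_0)\le y^*(s_0)\le\phi(u_0)-1/L .$$

For small $h_0$, it follows that $f(T^jv,s,y)=0$ on the support of $\Lambda$. For this $j$ we get $\int\Lambda D_j=\int\Lambda f\ge L^{-1}\epsilon^{\gamma-1}\int\Lambda$, which is twice the threshold.

Either error thus requires one of boundedly many $\widehat D_j$ to deviate from its mean by $c\epsilon^\gamma h^r$. By (B.4), this has probability at most $C/(n\epsilon^{2\gamma+1}h^r)$. □

### Lower bounds

We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Suppose that two sample laws are within total variation $1/2$. Then, under one of them, every estimator errs by at least half the gap between the targets with probability at least $1/4$. Moreover,

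$$\operatorname{TV}(P^n,Q^n)\le\min\Big\{n\operatorname{TV}(P,Q),\ \sqrt{n\chi^2(Q,P)/2}\Big\}.$$

**Proof of Theorem 3.2.** We shift the latent factor of the nearly efficient firms by a small amount. The data notice this only when the shift crosses a threshold.

*Construction.* Let $h=c_0n^{-1/(\kappa\beta+r)}$ and $\epsilon=h^\beta$, and let $\theta>0$ be a small constant. Put

$$e(u)=\theta\epsilon\,\omega\Big(\frac{u-u_0}h\Big),\qquad \tau(u,y)=v+e(u)\,\rho\Big(\frac{y-\phi(u)}\epsilon\Big).$$

Then $|\partial_v\tau-1|\le C\theta$. Define

$$\Pi(u,y)=\int_v^{\tau(u,y)}f(t,s,y)\,dt,\qquad \pi(u,y)=f(\tau,s,y)\,\partial_v\tau-f(u,y).$$

The function $\Pi$ is Lipschitz in $v$, with derivative $\pi$ almost everywhere. Both vanish outside $\{u\in B_h,\ |y-\phi(u)|\le\epsilon\}$. On this set $|\Pi|\le C\epsilon^\gamma$ and $|\pi|\le C\epsilon^{\gamma-1}$. Put

$$\Pi^\circ=\Pi-\xi(y)\int\Pi\,dy,\qquad \pi^\circ=\pi-\xi(y)\int\pi\,dy .$$

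Then

$$\int|\Pi^\circ|\le C\epsilon^{\gamma+1}h^r,\qquad \int(\Pi^\circ)^2\le C\epsilon^{2\gamma+1}h^r.\tag{B.5}$$

Let $P_n$ have the density $f_1=f+\pi^\circ$, with the rest of the model unchanged. Since $\int\pi^\circ dy=0$, the law of $(V,S)$ is preserved.

*Membership in the class.* We claim that the new frontier is $\phi_1(u)=\phi(v+e(u),s)$. If $|y-\phi(u)|\le\epsilon/2$, then $\phi(\tau,s)=\phi_1(u)$. For other $y$, both numbers are within $C\theta\epsilon$ of $\phi(u)$. In either case, $(\phi(\tau,s)-y)_+$ and $(\phi_1(u)-y)_+$ vanish together, and otherwise have ratio $1+O(\theta)$. The correction involving $\xi$ is $O(\epsilon^\gamma)$, and is supported where $f$ is bounded away from zero. So $f_1$ satisfies the bounds in (A3) with frontier $\phi_1$, for small $\theta$ and large $n$.

Since $\|e\|_\beta\le C\theta$ and $\beta\ge1$, the chain rule gives $\|\phi_1\|_\beta\le(1+C\theta)\|\phi\|_\beta\le L$. Since $\partial_v\phi(u_0)\neq0$,

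$$|\phi_1(u_0)-\phi(u_0)|\ge c\epsilon .\tag{B.6}$$

In case (b), $\phi$ and $y^*$ change by $O(\epsilon)$, so $P_n\in\mathcal P_L^{\rm id}$.

In case (a), let $j$ be the exposed side and let $u$ be within $1/L$ of $u_0$. The increasing map $t\mapsto t+e(t,s)$ fixes $T^jv$, which is at least $1/L$ from $v_0$. It sends $v$ to some $v'\ge v$. We must show that $\phi(\cdot,s)$, between $T^jv$ and $v'$, is largest at $v'$.

This is clear if $v'=v$. Otherwise $u$ and $(v',s)$ both lie in $B_h$. For $j=1$, use $[v',Tv]\subset[v',Tv']$. For $j=-1$, the interval $[T^{-1}v,v']$ is covered by the windows ending at $v$ and at $v'$, and the second of these contains $v$. Thus $P_n\in\mathcal P_L^{\rm ex}$.

*Distance between the models.* By (2.3),

$$g_1(s,y\mid w)-g(s,y\mid w)=\Pi^\circ(b(w),s,y)-\Pi^\circ(a(w),s,y).$$

By (A1), (A2) and (B.5), $\operatorname{TV}(P,P_n)\le C\epsilon^{\gamma+1}h^r$. In case (a) this is at most $1/(2n)$ for small $c_0$.

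In case (b), we claim that $g\ge c$ wherever $g_1\ne g$. This is clear for $y$ in the support of $\xi$. Otherwise one endpoint of the window is within $h$ of $v_0$, while $s$ is within $h$ of $s_0$ and $y\le\phi(u_0)+Ch$. By (A4), the window is then within $Ch$ of a window with endpoint $v_0$. Since $u_0$ is hidden, it contains an interval of fixed length on which $\phi(\cdot,s)$ exceeds $y$ by a fixed amount. This proves the claim.

It follows from (B.5) that $\chi^2(P_n,P)\le C\epsilon^{2\gamma+1}h^r$, which is at most $1/(2n)$ for small $c_0$. In both cases, (B.6) and Le Cam's method complete the proof. □

**Proof of Remark 3.1.** Take a model in $\mathcal P^{\rm id}_{L/2}$ in which $u_0$ is hidden and $f$ is Lipschitz on its support. Choose it so that, near $u_0$, the frontier is a constant $y_0$ and $f=1/y_0$ below it. Let $u_1=(v_0+2\epsilon,s_0)$. For $i=0,1$, put $\zeta_i(u)=\theta\epsilon\,\omega((u-u_i)/\epsilon)$ and

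$$f_i=f+y_0^{-1}\big[\mathbb 1(y_0\le y<y_0+\zeta_i(u))-\xi(y)\zeta_i(u)\big].$$

These densities are uniformly Lipschitz on their supports, and their frontiers differ by $\theta\epsilon$ at $u_0$.

The two perturbations are translates in $v$, so the primitive of $f_0-f_1$ in $v$ vanishes for $u\notin B_{3\epsilon}$. It is $O(\epsilon)$ for $y\in[y_0,y_0+\epsilon]$, is $O(\epsilon^2)$ on the support of $\xi$, and is zero for other $y$. As in case (b) above, the $\chi^2$ distance is at most $C\epsilon^{r+3}$. Take $\epsilon=cn^{-1/(r+3)}$. □

### Dependence on the rounding step

**Proof of Theorem 3.3.** *Lower bound.* Fix $\alpha>0$ with $[v_0-6\alpha,v_0+6\alpha]\subset(0,1)$. Let $W$ and $(V,S)$ be uniform, and take $a(w)=v_0+5\alpha(2w-1)$ and $b=a+\Delta$. Put

$$\phi(u)=2+|v-v_0+\Delta/4|\qquad\text{for }v\le v_0+\alpha,$$

and continue $\phi$ with slope $-1$ to the right. Let $f=1/\phi$ below the frontier. With $v_1=v_0+4\alpha$, the assumptions hold with $L/2$ in place of $L$, once $L$ is large and $\Delta_0$ is small.

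Construct $\pi^\circ$ and $\Pi^\circ$ as in the proof of Theorem 3.2, with $h=\epsilon=c_0\varrho_n$ and $c_0\le1/100$. We repeat this perturbation along the chain with slowly decreasing weights:

$$f_1(v,s,y)=f(v,s,y)+\sum_jq_j\,\pi^\circ(v-j\Delta,s,y),\qquad q_j=(1-2|j|\Delta/\alpha)_+ .$$

The terms have disjoint supports. The term $j=0$ raises the frontier at $u_0$ by $\theta\epsilon$.

The other terms are supported where $y\le\phi(u_0)+2\epsilon$ and $\phi\ge\phi(u_0)+\Delta/2-\epsilon$, hence strictly below the frontier. Since $\tau\ge v$ and $\phi$ increases on $B_h$, we have $-C(\theta+\epsilon)\le\pi^\circ\le C$. Thus $f_1$ belongs to the class when $\theta$ and $\Delta_0$ are small and $L$ is large.

Now

$$g_1(s,y\mid w)-g(s,y\mid w)=\sum_j(q_{j+1}-q_j)\,\Pi^\circ(a(w)-j\Delta,s,y).$$

Since $\sum_j(q_{j+1}-q_j)^2\le C\Delta$, equation (B.5) gives $\int(g_1-g)^2\le C\Delta\epsilon^{r+3}$.

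Wherever $g_1\ne g$, the window lies to the left of $v_0+\alpha$ and $y\le\phi(u_0)+2\epsilon$. In that region, the set of $v$ with $\phi\le y$ has length at most $\Delta/2+4\epsilon$. Hence $g\ge c\Delta$ there. The $\chi^2$ distance is therefore at most $C\epsilon^{r+3}$, which is at most $1/(2n)$ for small $c_0$. Le Cam's method gives the lower bound.

*A pilot estimator.* Estimate $a$ as in Appendix A with $\sigma=3$, projecting onto the bounds in (C). The error is $O(t_n^3)=o(\Delta)$ with probability tending to one.

Let $\widetilde\phi$ be the largest output in the second half among the observations with $X_l^1=k$, $|\widehat a(W_l)-v_0|\le\Delta$ and $|S_l-s_0|\le\Delta$. Put $\widetilde\phi=0$ if there are none. All these observations have $|V_l-v_0|\le C\Delta$, so $\widetilde\phi\le\phi(u_0)+C\Delta$. By (A1) and (A3), for $t>C$,

$$P\big(\widetilde\phi<\phi(u_0)-t\Delta\big)\le\exp\{-c(t-C)n\Delta^{r+2}\}+o(1).\tag{B.7}$$

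The pilot thus has error $O_P(\Delta)$. Let $h_0=c_1\Delta$, with $c_1\le1$ small. If $h_0<n^{-1/(r+3)}$, we return the pilot and are done.

*Refinement.* Otherwise $\Delta\ge n^{-1/(r+3)}\ge n^{-1/4}$. We run the search with test (iii) and $\kappa=3$, starting from $\widehat R_{-1}=\widetilde\phi$ at scale $h_0$. The starting condition of Lemma B.2 follows from (B.7), since $n\Delta^{r+2}\to\infty$.

Estimate $\ell$ by the same local regressions, with response $\mathbb 1(X^1=k)/\Delta$, and project onto its bounds in (C). The response is at most $1/\Delta$ and has variance at most $C/\Delta$. Bernstein's inequality therefore gives the error $O(t_n^3\Delta^{-1/2})=o(t_n^2)$. Taylor's formula gives $\|\widehat a'-a'\|_\infty\le C(\|\widehat a-a\|_\infty/t_n+t_n^2)$. So, with probability tending to one,

$$\|\widehat a-a\|_\infty+\|\widehat a'-a'\|_\infty+\|\widehat\ell-\ell\|_\infty\le Ct_n^2=o(n^{-1/4}).\tag{B.8}$$

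Put $\widehat b=\widehat a+\Delta\widehat\ell$. Restrict $\widehat J$ to those $j$ for which $\widehat T^jv_0$ lies in $[\widehat a(0)+1/(2L),\,\widehat a(1)-1/(2L)]$.

There are $O(1/\Delta)$ such indices and $\widehat T'=1+O(\Delta)$. Hence $(\widehat T^j)'$ is bounded above and away from zero, and Lemma B.1 applies. For small $c_1$, the intervals $\widehat w_i([v_0-h_0,v_0+h_0])$ are at least $c\Delta$ apart. The statistics $\widehat G_i(\partial_v\Lambda)$ then use disjoint sets of observations, and are conditionally independent.

Since $g\le C\Delta$, their variances sum to at most $Ch^r/(n\epsilon)$. Kolmogorov's maximal inequality gives

$$P\Big(\max_{j\in\widehat J}|\widehat D_j-E\widehat D_j|>c\epsilon h^r\Big)\le\frac C{n\epsilon^3h^r}.\tag{B.9}$$

It remains to control the means. Since $\widehat b(\widehat w_i)=\widehat a(\widehat w_{i+1})$, the gap between two consecutive true windows is

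$$b(\widehat w_i)-a(\widehat w_{i+1})=\Delta(\ell-\widehat\ell)(\widehat w_i)+(a-\widehat a)(\widehat w_i)-(a-\widehat a)(\widehat w_{i+1}).$$

By (B.8) this is $O(\Delta t_n^2)$. All the gaps, together with the errors at the two outer endpoints, thus add up to $O(t_n^2)$. Binning contributes $O(n^{-3/4}/\Delta)$. Both are $o(\epsilon)$.

The signed sum of the $\bar g_i$ entering $E\widehat D_j$ is therefore $\int_v^{\widehat T^jv}f\,dt+o(\epsilon)$. Integration by parts gives, uniformly in $j$,

$$E\widehat D_j=\int\Lambda\big[f(u,y)-(\widehat T^j)'(v)f(\widehat T^jv,s,y)\big]+o(\epsilon h^r).$$

In (T1) the integral is nonpositive for every $j$. In (T2), choose $j\in\widehat J$ with $|\widehat T^jv_0-v_1|\le L\Delta$. For small $\Delta_0$, the second term in brackets vanishes on the support of $\Lambda$, so the integral is at least twice the threshold. Together with (B.9), this proves (T1) and (T2). Lemma B.2 gives the rate $n^{-1/(r+3)}$. □
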